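\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\IRKA}{\textsf{\small IRKA}}
\newcommand{\SSS}{\textsf{\small SSS}}
\newcommand{\ZIP}{\textsf{\small ZIP}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
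\newtheorem{rem}{Remark}[section]

\title{A Short Proof of the Convergence of IRKA\\
for State-Space-Symmetric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Rational Krylov Algorithm (\IRKA) is a fixed point iteration for
$\Htwo$ model reduction. A theorem of Flagg, Beattie and Gugercin states that,
for a stable, minimal, single-input-single-output, state-space-symmetric system,
every fixed point that is a local minimizer is locally attractive. We give a
short proof, based on the observation that for such systems each step lowers the
squared $\Htwo$ error by at least the squared length of the step. The proof
needs no Jacobian or Hessian and covers degenerate minimizers. For the same
systems it also shows that \IRKA\ converges to a fixed point, not necessarily a
minimizer, from every admissible choice of initial shifts.
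\end{abstract}

\section{Introduction}

Let a stable linear system with one input and one output be given by
\[
\dot{\bx}(t)=\bA\bx(t)+\bb\,u(t),\qquad y(t)=\bc^T\bx(t),
\]
with $\bA\in\RR^{n\times n}$ and $\bb,\bc\in\RR^n$. We identify it with its
transfer function $H(s)=\bc^T(s\bI-\bA)^{-1}\bb$. Given $1\le r<n$, the $\Htwo$
model reduction problem is to minimize
\[
\cJ(G)=\|H-G\|_{\Htwo}^2
\]
over real stable systems $G$ of order $r$, where the norm comes from the inner
product
$\langle F,G\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}
F(\jmath\omega)\overline{G(\jmath\omega)}\,d\omega$.

Candidates can be produced by projection. Call $r$ distinct complex shifts
$\sigma_1,\dots,\sigma_r$ \emph{admissible} if they are closed under conjugation
and none is an eigenvalue of $\bA$. Let $\bV_r$ and $\bW_r$ have the columns
$(\sigma_i\bI-\bA)^{-1}\bb$ and $(\sigma_i\bI-\bA^T)^{-1}\bc$, respectively, and
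form
\begin{equation}\label{eq:proj}
H_r(s)=\bc^T\bV_r\,\bigl(\bW_r^T(s\bI-\bA)\bV_r\bigr)^{-1}\bW_r^T\bb .
\end{equation}
When the inverses exist, $H_r$ matches $H$ and $H'$ at the shifts \cite{Grimme}.
A local minimizer of $\cJ$ with simple poles, on the other hand, matches $H$ and
$H'$ at the negatives of its own poles \cite{ML,GAB}. Together these facts
suggest the following iteration, due to Gugercin, Antoulas and Beattie.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm \IRKA} \cite{GAB}. Start from admissible shifts and repeat:
\begin{enumerate}
\item Form the model $H_r$ in \eqref{eq:proj} from the current shifts.
\item Replace the shifts by the negatives of the $r$ eigenvalues of
$(\bW_r^T\bV_r)^{-1}\bW_r^T\bA\bV_r$.
\end{enumerate}
\end{minipage}}
\end{center}

For general systems the iteration need not settle down; see \cite{BDG} for a
numerical example. Flagg, Beattie and Gugercin \cite{FBG} showed that local
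minimizers are attractive when the system is state-space-symmetric, and we know
of no other proof of their theorem. They locate all zeros of the error system,
establish the definiteness of two auxiliary matrices, and then compare the
Jacobian of the iteration with the Hessian of $\cJ$, using formulas from
\cite{KLRV}. The comparison takes the Hessian at the minimizer to be positive
definite, which can fail (Remark~\ref{rem:deg}). More recently, Mlinari\'c,
Beattie, Drma\v{c} and Gugercin \cite{MBDG} identified \IRKA\ with a Riemannian
gradient method of fixed step size, and added a line search to force the error
to decrease.

In this note we show that for state-space-symmetric systems the unmodified step
$G\mapsto G^+$ already satisfies
\[
\cJ(G^+)+\|G^+-G\|_{\Htwo}^2\le\cJ(G).
\]
To our knowledge this inequality is new. It takes three lines to derive from two
known facts, both reproved below: the new error is orthogonal to the old model
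(compare \cite{MBDG}), and it is nonnegative on the positive axis
\cite[Lemma~3.2]{FBG}. A standard Lyapunov argument then gives the theorem of
\cite{FBG} for any minimizer that is an isolated fixed point, which includes the
case of a positive definite Hessian.

To reach every local minimizer, we check that there are only finitely many fixed
points. Finiteness of the set of critical points is known whenever $H$ has simple
poles; see Lagauw, Kayser and De Moor \cite[Corollary~3.9]{LKD}, who also give
the earlier sources. We include a short direct proof.

\section{State-Space-Symmetric Systems}

\begin{dfn}
The system $H$ is \emph{state-space-symmetric} (\SSS) if $\bA=\bA^T$ and
$\bc=\bb$.
\end{dfn}

From now on $H$ is stable, minimal and \SSS. Thus the spectrum of $\bA$ lies in
an interval $[-M,-m]$ with $m>0$, and $\bb$ is \emph{cyclic} for $\bA$, meaning
that $\bb,\bA\bb,\dots,\bA^{n-1}\bb$ are independent. Recall that a vector is
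cyclic for a real symmetric matrix exactly when the eigenvalues are simple and
the vector has a nonzero component along each eigenvector.

\begin{dfn}
Let $\cZ$ be the set of systems
\begin{equation}\label{eq:G}
G(s)=\sum_{i=1}^r\frac{\phi_i}{s+\sigma_i},\qquad
\phi_i>0,\quad 0<\sigma_1<\dots<\sigma_r .
\end{equation}
\end{dfn}

These are the zero-interlacing-pole (\ZIP) systems of order $r$ with positive
residues. The coordinates $(\phi_i,\sigma_i)$ make $\cZ$ an open subset of
$\RR^{2r}$, and its inclusion in $\Htwo$ is continuous.

For admissible shifts $\bsig=(\sigma_1,\dots,\sigma_r)$ put
$w(s)=\prod_i(\sigma_i-s)$ and $\bv=w(\bA)^{-1}\bb$. The columns of
$\bV_r=\bW_r$ are $w_i(\bA)\bv$, where the $w_i(s)=w(s)/(\sigma_i-s)$ form a
basis of the polynomials of degree less than $r$. So the range of $\bV_r$ is
spanned by $\bv,\bA\bv,\dots,\bA^{r-1}\bv$, which are real and, by minimality,
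independent. Let $\bQ\in\RR^{n\times r}$ be their Gram--Schmidt
orthonormalization. Then \eqref{eq:proj} becomes
\begin{equation}\label{eq:gal}
H_{\bsig}(s)=\bb_r^T(s\bI-\bA_r)^{-1}\bb_r,\qquad
\bA_r=\bQ^T\bA\bQ,\quad \bb_r=\bQ^T\bb ,
\end{equation}
and the new shifts are the eigenvalues of $-\bA_r$. We use \eqref{eq:gal} to
define $H_{\bsig}$ also when positive shifts coincide. The range of $\bQ$ then
still contains each $(\sigma_i\bI-\bA)^{-1}\bb=w_i(\bA)\bv$. The next lemma is a
standard fact about Lanczos projections.

\begin{lemma}\label{lem:zip}
The eigenvalues of $\bA_r$ are simple and lie in $[-M,-m]$. Moreover,
$\bsig\mapsto H_{\bsig}$ is a continuous map from $(0,\infty)^r$ into $\cZ$.
\end{lemma}

\begin{proof}
The eigenvalues are Rayleigh quotients of $\bA$, so they lie in $[-M,-m]$. Since
$\bQ\bQ^T\bA^k\bv=\bA^k\bv$ for $k<r$, induction gives
$\bQ^T\bA^k\bv=\bA_r^k\bQ^T\bv$ for $k\le r$. Hence $\bQ^T\bv$ is cyclic for
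$\bA_r$, the eigenvalues are simple, and $\bb_r=w(\bA_r)\bQ^T\bv$. For positive
shifts $w(\bA_r)$ is invertible, so $\bb_r$ is cyclic too. The residues of
$H_{\bsig}$ are the squared components of $\bb_r$ along the unit eigenvectors,
and are therefore positive. Finally, $\bQ$ is continuous in $\bsig$, and simple
eigenvalues and their spectral projectors are continuous in the matrix.
\end{proof}

Thus \IRKA\ never breaks down, and after one step its shifts are distinct points
of $[m,M]$. From then on it iterates the continuous map
\[
\cZ\to\cZ,\qquad G\mapsto G^+=H_{(\sigma_1,\dots,\sigma_r)}
\quad\text{for $G$ as in \eqref{eq:G}}.
\]
The fixed points of \IRKA\ are the $G\in\cZ$ with $G^+=G$.

\section{The Main Result}

\begin{thm}\label{thm:main}
Let $H$ be a stable, minimal \SSS\ system of order $n>r$, and let $G_*$ be a
fixed point of \IRKA\ that is a local minimizer of $\cJ$. Then $G_*$ is locally
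attractive: if the initial shifts are admissible and close enough to those of
$G_*$, the iterates stay in any prescribed neighborhood of $G_*$ and converge
to $G_*$.
\end{thm}

The minimum need not be assumed strict, and we use minimality of $\cJ(G_*)$ only
among nearby members of $\cZ$. The proof rests on three lemmas. The first is the
usual energy identity for a Galerkin projection.

\begin{lemma}\label{lem:pos}
For $\bsig\in(0,\infty)^r$, the error $E=H-H_{\bsig}$ is nonnegative on
$(0,\infty)$, and $E(\sigma_i)=E'(\sigma_i)=0$ for each $i$.
\end{lemma}

\begin{proof}
Fix $s>0$, so that $\bK=s\bI-\bA$ is positive definite. Put $\bx=\bK^{-1}\bb$ and
$\bx_r=\bQ(\bQ^T\bK\bQ)^{-1}\bQ^T\bb$. Since $\bQ^T\bK(\bx-\bx_r)=0$, the vector
$\bx_r$ is the $\bK$-orthogonal projection of $\bx$ onto the range of $\bQ$.
Hence
\[
E(s)=\bx^T\bK\bx-\bx_r^T\bK\bx_r=(\bx-\bx_r)^T\bK(\bx-\bx_r)\ge0 .
\]
For $s=\sigma_i$ the vector $\bx$ lies in that range, so $E(\sigma_i)=0$. This is
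a minimum of $E$, so $E'(\sigma_i)=0$.
\end{proof}

The second lemma is the key step.

\begin{lemma}\label{lem:descent}
Every $G\in\cZ$ satisfies $\cJ(G^+)+\|G^+-G\|_{\Htwo}^2\le\cJ(G)$.
\end{lemma}

\begin{proof}
Let $E=H-G^+$, and write $G=\sum_i\phi_i/(s+\sigma_i)$ and
$G^+=\sum_i\phi_i^+/(s+\sigma_i^+)$. By Cauchy's formula,
$\langle E,1/(s+\sigma)\rangle=E(\sigma)$ for $\sigma>0$. So Lemma~\ref{lem:pos}
gives
\[
\langle E,G\rangle=\sum_i\phi_iE(\sigma_i)=0,\qquad
\langle E,G^+\rangle=\sum_i\phi_i^+E(\sigma_i^+)\ge0 .
\]
Therefore
$\cJ(G)=\|E+(G^+-G)\|_{\Htwo}^2\ge\|E\|_{\Htwo}^2+\|G^+-G\|_{\Htwo}^2$.
\end{proof}

The third lemma is needed in Theorem~\ref{thm:main} only for degenerate
minimizers. It uses a textbook case of Chevalley's theorem
\cite[Theorem~3.16]{Harris}: \emph{if $X\subset\CC^d$ is the common zero set of
some polynomials and $f$ is a polynomial, then $f(X)$ is finite or has finite
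complement in $\CC$.} In particular, a polynomial that is bounded on $X$ takes
finitely many values there. The factorization and the degree count below also
underlie \cite{LKD}, and evaluation at the poles was used for $r=n-1$ in
\cite{HMC}.

\begin{lemma}\label{lem:finite}
\IRKA\ has finitely many fixed points.
\end{lemma}

\begin{proof}
Write $H=N/D$, where $D(s)=\det(s\bI-\bA)$ has the distinct zeros
$\lambda_1,\dots,\lambda_n$ and $\deg N<n$. Let $G=p/q$ be a fixed point, with
$q(s)=\prod_i(s+\sigma_i)$. By Lemma~\ref{lem:pos}, $H-G$ vanishes to order at
least two at each $\sigma_i$. So $N(s)q(s)-p(s)D(s)=q(-s)^2g(s)$ for a polynomial
$g$ of degree at most $n-r-1$, and $g\ne0$ because $H\neq G$. In particular,
\begin{equation}\label{eq:crit}
q(-\lambda_k)^2g(\lambda_k)=N(\lambda_k)\,q(\lambda_k),\qquad k=1,\dots,n .
\end{equation}

Now let $X$ be the set of \emph{all} pairs $(q,g)$ of complex polynomials with
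$\deg q\le r$ and $\deg g\le n-r-1$ that satisfy \eqref{eq:crit}. Put
$f(s)=q(-s)g(s)$. The polynomials $N,q,g,f$ have degree less than $n$, and on
such polynomials $\|h\|=\max_k|h(\lambda_k)|$ is a norm. A product of nonzero
polynomials is nonzero, so compactness of the unit spheres gives a constant
$C$, independent of $(q,g)$, with $\|q\|\,\|g\|\le C\|f\|$. Multiplying
\eqref{eq:crit} by $g(\lambda_k)$, we find that on $X$
\[
\|f\|^2\le\|N\|\,\|q\|\,\|g\|\le C\|N\|\,\|f\| .
\]
Thus each $f(\lambda_k)$, a polynomial in the coefficients of $(q,g)$, is bounded
on $X$ and so takes finitely many values. Hence only finitely many $f$ occur. The
shifts of a fixed point determine it, and they are zeros of one of the nonzero
polynomials in this finite list.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Lemma~\ref{lem:finite} and the continuity of $G\mapsto G^+$, every
sufficiently small closed ball $B\subset\cZ$ about $G_*$ contains no other fixed
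point and satisfies $\cJ(G^+)\ge\cJ(G_*)$ for all $G\in B$.
Lemma~\ref{lem:descent} then gives
\[
\cJ(G)>\cJ(G^+)\ge\cJ(G_*)\qquad\text{for } G\in B\setminus\{G_*\}.
\]
Choose a smaller open ball $U$ about $G_*$ with $G^+\in B$ for all $G\in U$. The
minimum $\delta$ of $\cJ$ on the compact set $B\setminus U$ exceeds $\cJ(G_*)$,
so $U_0=\{G\in U:\cJ(G)<\delta\}$ is a neighborhood of $G_*$. If $G\in U_0$, then
$G^+\in B$ and $\cJ(G^+)<\delta$, whence $G^+\in U_0$.

An orbit $G_{k+1}=G_k^+$ that starts in $U_0$ therefore stays in $B$. By
Lemma~\ref{lem:descent},
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\|G_k^+-G_k\|_{\Htwo}^2\le\cJ(G_0),
\end{equation}
so each of its cluster points is a fixed point in $B$. Hence $G_k\to G_*$.

Finally, admissible shifts $\bsig$ close enough to the $r$ distinct positive
shifts of $G_*$ are real, because they are closed under conjugation. By
Lemma~\ref{lem:zip}, the first model $G_0=H_{\bsig}$ then lies in $U_0$.
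\end{proof}

The same lemmas give a global statement.

\begin{cor}
For a stable, minimal \SSS\ system of order $n>r$, \IRKA\ converges to a fixed
point from all admissible initial shifts.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:zip}, all models after the first lie in the compact set
$\{H_{\bsig}:\bsig\in[m,M]^r\}\subset\cZ$, on which the coordinate topology and
the $\Htwo$ topology agree. As in \eqref{eq:sum}, the steps tend to zero and
every cluster point is a fixed point. A sequence in a compact metric space whose
steps tend to zero has a connected set of cluster points. By
Lemma~\ref{lem:finite}, this set is a single point.
\end{proof}

\begin{rem}
Suppose that the Hessian of $\cJ$ at $G_*$ is positive definite, as in the
argument of \cite{FBG}. We have
\[
\partial\cJ/\partial\phi_i=-2(H-G)(\sigma_i),\qquad
\partial\cJ/\partial\sigma_i=-2\phi_i(H-G)'(\sigma_i),
\]
and Lemma~\ref{lem:pos} lets us replace $H$ by $G^+$ in both formulas. So fixed
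points are critical points, and $G_*$ is isolated without
Lemma~\ref{lem:finite}. Also, near $G_*$,
\[
\cJ(G)-\cJ(G_*)\le C_1|\nabla\cJ(G)|^2\le C_2\|G^+-G\|_{\Htwo}^2
\]
with constants $C_1$ and $C_2>1$. By Lemma~\ref{lem:descent}, each step multiplies
$\cJ(G)-\cJ(G_*)$ by at most $1-1/C_2$. This recovers the linear rate of
convergence that the Jacobian bound of \cite{FBG} provides.
\end{rem}

\begin{rem}\label{rem:deg}
Degenerate minimizers do occur. The system $H(s)=(s+1)/(s^2+6s+1)$ has poles
$-3\pm2\sqrt2$ with positive residues $(2\mp\sqrt2)/4$, so it has a stable,
minimal \SSS\ realization. For $r=1$ the shift is updated by
\[
\sigma\mapsto-\frac{H(\sigma)}{H'(\sigma)}-\sigma
=\sigma-\frac{(\sigma-1)^3}{\sigma^2+2\sigma+5}.
\]
The least value of $\cJ$ among models with pole $-\sigma$ is
$\|H\|_{\Htwo}^2-2\sigma H(\sigma)^2$. This function of $\sigma$ attains its
minimum in $(0,\infty)$, and its critical points there are the fixed points of
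the update. So $\sigma=1$ gives the global minimizer, and yet the update has
derivative $1$ at that point. Theorem~\ref{thm:main} applies here, although
linearization cannot decide attractivity.
\end{rem}

\end{document}
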